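\documentclass{article}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}
\usepackage[utf8]{inputenc}

\newcommand{\bigO}{\mathcal{O}}
\newcommand{\eu}{\mathrm{e}}

\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\title{Convexity and Computable Bounds\\ for the Expected Edit Distance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $n\alpha_k(n)$ be the expected edit distance between two independent,
uniformly random strings of length $n$ over $k$ symbols, and let
$\alpha_k=\lim_{n\to\infty}\alpha_k(n)$. Bilardi and Schimd proved that
$0\le\alpha_k(n)-\alpha_k\le Q(n)$ for $n\ge2$, with an explicit
$Q(n)\sim\sqrt{2\ln n/n}$, and deduced that $\alpha_k$ is computable. Their
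proof is a reduction to a theorem of Lember, Matzinger, and Torres.

This paper gives a short direct proof. Exchanging the tails of two crossing
paths shows that the expected distance is a convex function of the length of
one string, when the length of the other is fixed. One application of
McDiarmid's inequality and a union bound then give
$\alpha_k(n)-\alpha_k\le\sqrt{(1+\ln(n+1))/n}$, which is less than
$Q(n)/\sqrt2$ for every $n\ge2$.

A separate short argument recovers the lower bound $\beta_k^*\le\alpha_k$ of
the same authors, for $k\ge2$, and expresses $\beta_k^*$ as the supremum of an
elementary function of one variable.
\end{abstract}

\section{Introduction}
The \emph{edit distance} counts the substitutions, deletions, and insertions
needed to turn one string into another. To judge whether an observed distance
is small, one needs to know how large it typically is for unrelated strings.
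Let $e_k(n)$ be its expectation for two independent, uniformly random strings
of length $n$ over $k$ symbols. By subadditivity, $\alpha_k(n)=e_k(n)/n$
converges to its infimum $\alpha_k$.

Every value $\alpha_k(n)$ is thus an upper bound to $\alpha_k$, but
subadditivity says nothing about the size of the error. The main theorem of
Bilardi and Schimd \cite{BS22} states that, for $n\ge2$,
\begin{equation}\label{eq:Q}
\alpha_k(n)-\alpha_k\le Q(n):=
\sqrt{\frac{2}{n-1}\left(\frac{n+1}{n-1}+\ln(n-1)\right)}+\frac1{n-1},
\end{equation}
and that $\alpha_k$ is consequently a computable real number. The purpose of
this paper is to give a simpler proof of that theorem.

\paragraph*{Related work}
A rate of convergence $\bigO(\sqrt{\log n/n})$ was first obtained for the
longest common subsequence (LCS), by Alexander \cite{Ale94}. Rhee \cite{Rhe95}
gave a simpler proof. Her method, extended to other scores in \cite{GHI15},
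adds up errors over geometrically increasing lengths, at the expense of the
constant. A rate of the same order for scores that need not be symmetric
appears in \cite{HM12}.

Inequality~(\ref{eq:Q}) is obtained in \cite{BS22} by writing the edit distance
as an alignment score and invoking the theorem of Lember, Matzinger, and Torres
\cite{LMT12}, which is stated there for even $n$. That theorem is proved by
cutting a long optimal alignment into pieces, bounding the mean of each piece,
and combining McDiarmid's inequality with a union bound over the cuts. The
difficulty is that a piece generally pairs substrings of different lengths $i$
and $j$, whereas $e_k(n)$ concerns equal lengths. It is overcome by reflection:
an $i\times j$ piece followed by a $j\times i$ piece spans a square of side
$i+j$. This calls for cuts with $i+j=n$, which need not exist, since aligning
two symbols increases $i+j$ by two. Accordingly, \cite{LMT12} constructs and
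counts a family of simultaneous partitions of both strings, with two admissible
piece sizes, a leftover piece, and a variable number of pieces. Hauser,
Matzinger, and Popescu \cite[Lemma~2.2]{HMP14} instead force $i+j=n$ and pay a
correction at each cut. For the edit distance, their bound reads
$3\sqrt{(1+\ln n)/n}$ and does not imply (\ref{eq:Q}).

There is a simpler decomposition, which is exact: cut the first string into
equal blocks, and let only the cuts of the second string vary. It underlies
Hirschberg's algorithm \cite{Hir75}. Houdr\'e and Matzinger \cite{HM16} (see
also \cite[Section~3]{GHI15}) combined it with concentration, and with
essentially the count used below, to show that optimal alignments stay near the
diagonal. They bound the mean of each piece through the concavity of the
\emph{limiting} score, which compares it with the limit constant rather than
with the mean at length $n$.

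\paragraph*{Paper contributions and organization}
Our observation is that the corresponding convexity already holds, exactly, at
every finite length. It follows by taking expectations in the path-crossing
(Monge) inequality, a classical tool of string algorithms (see, \emph{e.g.},
\cite{AALM90}). Jensen's inequality then shows that, on average, no fixed way
of cutting the second string is cheaper than cutting it evenly. The simple
decomposition can therefore be used, and the simultaneous partitions, the
reflection, the parity distinctions, and the correction terms all disappear.
From the earlier proofs we retain McDiarmid's inequality and the union bound.

Section~\ref{sec:prelim} recalls the standard facts we use.
Section~\ref{sec:rate} contains the whole proof of the main theorem, with a
bound smaller than $Q(n)/\sqrt2$. Section~\ref{sec:lower}, which is independent
of Section~\ref{sec:rate}, treats the other theorem of \cite{BS22}, the lower
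bound $\alpha_k\ge\beta_k^*$. Section~\ref{sec:conclusion} closes with two
questions.

\section{Preliminaries}\label{sec:prelim}
This section fixes the notation and states the one probabilistic inequality
that we quote.

\paragraph*{Edit distance and paths}
Strings are over an alphabet $\Sigma_k$ of size $k$. We write $y[a..b]$ for
$y[a]\ldots y[b]$, which is empty if $b<a$. The \emph{edit graph} of $x$ and $y$
has a vertex $(i,j)$ for each row $0\le i\le|x|$ and column $0\le j\le|y|$. Its
arcs are
\begin{itemize}
\item $(i-1,j)\to(i,j)$ and $(i,j-1)\to(i,j)$, of cost $1$ (a deletion and an
insertion);
\item $(i-1,j-1)\to(i,j)$, of cost $0$ if $x[i]=y[j]$ and $1$ otherwise.
\end{itemize}
Drawn with straight arcs, this is a plane graph. The edit distance
$d_E(x[a+1..b],\,y[c+1..d])$ is the minimum cost of a path from $(a,c)$ to
$(b,d)$ \cite{WF74}. Changing one symbol changes the cost of any path, and
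hence the distance, by at most $1$.

A path from $(0,0)$ to $(|x|,|y|)$ visits every row, so it can be cut at any
prescribed rows. Conversely, paths can be concatenated. Hence, for any strings
$x_1,\ldots,x_m$,
\begin{equation}\label{eq:split}
d_E(x_1\cdots x_m,\,y)=\min_{y=y_1\cdots y_m}\ \sum_{i=1}^m d_E(x_i,y_i),
\end{equation}
where the pieces $y_i$ may be empty.

\paragraph*{Random strings and the limit constant}
All symbols of random strings are independent and uniform on $\Sigma_k$. Let
$e_k(n,j)=E\,d_E(X,Y)$, for random $X$ and $Y$ of lengths $n$ and $j$. Put
$e_k(n)=e_k(n,n)$ and $\alpha_k(n)=e_k(n)/n\in[0,1]$.
Equation~(\ref{eq:split}) gives $e_k(a+b)\le e_k(a)+e_k(b)$, so that, by
Fekete's lemma,
\begin{equation}\label{eq:fekete}
\alpha_k:=\lim_{n\to\infty}\alpha_k(n)=\inf_{n\ge1}\alpha_k(n).
\end{equation}
A real number is \emph{computable} if some algorithm, on a rational input
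$\epsilon>0$, returns a rational at distance less than $\epsilon$ from it.

\begin{proposition}[McDiarmid's inequality \cite{McD89}]\label{prop:McD}
Let $F$ be a real function of $N$ independent random variables, whose value
changes by at most $1$ when any one variable is changed. Then, for $\Delta>0$,
\[
\Pr[F\le E\,F-\Delta]\le\exp(-2\Delta^2/N).
\]
\end{proposition}

\section{Rate of convergence and computability}\label{sec:rate}
We first establish convexity and then deduce the main theorem.

\begin{lemma}[Convexity]\label{lem:convex}
For all $n,j\ge1$,
\[
2e_k(n,j)\le e_k(n,j-1)+e_k(n,j+1).
\]
\end{lemma}
\begin{proof}
Let $X$ and $Y$ be random strings of lengths $n$ and $j+1$. In their edit graph,
take a cheapest path from $(0,0)$ to $(n,j+1)$ and a cheapest path from $(0,1)$
to $(n,j)$. The first starts to the left of the second, in the top row, and
ends to its right, in the bottom row. By planarity, they share a vertex.
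Exchanging their tails at that vertex yields paths from $(0,0)$ to $(n,j)$ and
from $(0,1)$ to $(n,j+1)$, with the same total cost. Hence
\[
d_E(X,Y[1..j])+d_E(X,Y[2..j+1])\le d_E(X,Y[2..j])+d_E(X,Y).
\]
Now take expectations.
\end{proof}

\begin{theorem}\label{thm:main}
For all integers $k,n\ge1$,
\begin{equation}\label{eq:R}
0\le\alpha_k(n)-\alpha_k\le R(n):=\sqrt{\frac{1+\ln(n+1)}{n}}.
\end{equation}
Moreover, $R(n)<Q(n)/\sqrt2$ for $n\ge2$, and $\alpha_k$ is computable.
\end{theorem}
\begin{proof}
The left inequality is contained in (\ref{eq:fekete}). For the right one, let
$X$ and $Y$ be random strings of length $mn$, and cut $X$ into blocks
$X_1,\ldots,X_m$ of length $n$. For each fixed vector $J=(j_1,\ldots,j_m)$ of
non-negative integers with sum $mn$, cut $Y$ into pieces $Y_1,\ldots,Y_m$ of
these lengths, and put $D_J=\sum_i d_E(X_i,Y_i)$. By (\ref{eq:split}),
$d_E(X,Y)=\min_J D_J$.

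The $j_i$ have average $n$, so Lemma~\ref{lem:convex} and Jensen's inequality
give
\[
E\,D_J=\sum_{i=1}^m e_k(n,j_i)\ge m\,e_k(n,n)=mn\,\alpha_k(n).
\]
Each of the $2mn$ symbols occurs in just one term of $D_J$, so
Proposition~\ref{prop:McD} applies. With $\theta=\alpha_k(n)-R(n)$, it yields
\[
\Pr[D_J\le mn\theta]\le\exp(-mnR(n)^2)=(\eu(n+1))^{-m}.
\]
The number of vectors $J$ is
$\binom{mn+m-1}{m-1}\le\binom{m(n+1)}{m}\le m^m(n+1)^m/m!$. Therefore
\[
\Pr[d_E(X,Y)\le mn\theta]\le\eta_m:=\frac{m^m}{\eu^m\,m!}.
\]
As $d_E\ge0$ and $\theta\le1$, it follows that $\alpha_k(mn)\ge\theta-\eta_m$.
Let $m\to\infty$. By Stirling's formula $\eta_m\to0$, so $\alpha_k\ge\theta$,
which proves (\ref{eq:R}).

For $n\ge2$, we have $\ln(n+1)-\ln(n-1)\le\frac2{n-1}$, that is,
$1+\ln(n+1)\le\frac{n+1}{n-1}+\ln(n-1)$. Hence $\sqrt2\,R(n)<Q(n)$.

Finally, $1+\ln(n+1)<2+\ln n\le2\sqrt n$, so $R(n)<\epsilon$ for
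$n=\lceil4/\epsilon^4\rceil$. For this $n$, the rational number $\alpha_k(n)$
can be computed by listing all pairs of strings, and its distance from
$\alpha_k$ is less than $\epsilon$.
\end{proof}

\paragraph*{Remark}
The proof of (\ref{eq:R}) uses neither uniformity nor any symmetry between the
two strings. It applies unchanged to independent strings $X$ and $Y$, each with
independent, identically distributed symbols, even if the two distributions
differ. It also applies if insertions are given cost $0$. The minimum cost is
then $|x|$ minus the length of an LCS, so the expected LCS length per symbol is
within $R(n)$ of its limit as well.

\section{Lower bounds for $\alpha_k$}\label{sec:lower}
In this section, $k\ge2$ and $\log$ denotes the logarithm to base $2$. The
second theorem of \cite{BS22} states that $\alpha_k\ge\beta_k^*$, for the
following constant.

\begin{definition}[\cite{BS22}]
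Let $H(u)=-u\log u-(1-u)\log(1-u)$. For $0\le\beta\le1$ and
$0\le\delta\le\beta/2$, put $\sigma=(\beta-2\delta)/(1-\delta)$ and
\[
g_k(\beta,\delta)=(\beta-2\delta)\log(k-1)-(1-\delta)\log k
+2H(\delta)+(1-\delta)H(\sigma).
\]
Then $\beta_k^*=\sup A_k$, where
$A_k=\{\beta\in[0,1]:\max_{0\le\delta\le\beta/2}g_k(\beta,\delta)<0\}$.
\end{definition}

The proof in \cite{BS22} estimates the size of a ball in the edit metric by
counting scripts, a first-moment method that goes back to \cite{CS75}. We use
the same method, but give an alignment of cost $r$ the weight $t^r$. The
binomial theorem then does the counting. For $0<t<1$, let
\[
p=\frac{1+(k-1)t}{k},\qquad b_k(t)=\frac{2\log(t+\sqrt p)}{\log t}.
\]

\begin{theorem}\label{thm:lower}
For $k\ge2$ and $0<t<1$, we have $\alpha_k\ge b_k(t)$.
\end{theorem}
\begin{proof}
Let $X$ and $Y$ be random strings of length $n$. An \emph{alignment} omits $d$
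positions of each string, for some $d$, and pairs the remaining ones in order.
Its cost is $2d$ plus the number of mismatched pairs. The diagonal arcs of a
path form such a pairing, so $d_E(X,Y)$ is the cost of some alignment. For a
fixed alignment, the $n-d$ pairs match independently with probability $1/k$,
whence $E\,t^{\mathrm{cost}}=t^{2d}p^{n-d}$. By Jensen's inequality,
\[
t^{e_k(n)}\le E\,t^{d_E(X,Y)}
\le\sum_{d=0}^n\binom nd^2t^{2d}p^{n-d}
\le\left(\sum_{d=0}^n\binom nd t^{d}p^{(n-d)/2}\right)^{2}
=(t+\sqrt p)^{2n}.
\]
Taking logarithms and dividing by $n\log t<0$ gives $\alpha_k(n)\ge b_k(t)$ for
all $n$.
\end{proof}

It remains to check that this is the bound of \cite{BS22}.

\begin{proposition}
For $k\ge2$, $\beta_k^*=\sup_{0<t<1}b_k(t)$. In particular,
$\alpha_k\ge\beta_k^*$.
\end{proposition}
\begin{proof}
Since $\beta=2\delta+(1-\delta)\sigma$,
\begin{align*}
g_k(\beta,\delta)+\beta\log t={}&2\,[H(\delta)+\delta\log t]\\
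&+(1-\delta)\,[H(\sigma)+\sigma\log((k-1)t)-\log k].
\end{align*}
By concavity of the logarithm, $H(u)+u\log a+(1-u)\log c\le\log(a+c)$ for
$a,c>0$, with equality at $u=a/(a+c)$. With $(u,a,c)=(\sigma,(k-1)t,1)$, this
bounds the second bracket by $\log p$. With $(u,a,c)=(\delta,t,\sqrt p)$, it then
bounds the whole right-hand side by $2\log(t+\sqrt p)$. Thus
\begin{equation}\label{eq:dual}
g_k(\beta,\delta)\le(\beta-b_k(t))\log(1/t),
\end{equation}
with equality at
\[
\delta_t=\frac{t}{t+\sqrt p},\qquad
\beta_t=2\delta_t+(1-\delta_t)\frac{(k-1)t}{1+(k-1)t},
\]
provided $\beta_t\le1$.

Note that $b_k(t)\le1$ by Theorem~\ref{thm:lower}, and that $b_k(t)>0$ for small
$t$. By (\ref{eq:dual}), every $\beta$ with $0\le\beta<b_k(t)$ lies in $A_k$, so
$\beta_k^*\ge\sup_t b_k(t)>0$. Conversely, $\beta_t$ is continuous in $t$, and
it tends to $0$ as $t\to0$ and to $1+\frac{k-1}{2k}$ as $t\to1$. Every positive
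$\beta\in A_k$ therefore equals $\beta_t$ for some $t\in(0,1)$. Since
$g_k(\beta_t,\delta_t)<0$, the case of equality in (\ref{eq:dual}) gives
$\beta<b_k(t)$.
\end{proof}

A numerical lower bound can now be certified by a single evaluation, in place of
the nested bisections of \cite{BS22}. For example, $b_2(1/20)>0.1705$ and
$b_4(1/15)>0.3597$, while the values reported there are
$\beta_2^*\approx0.17055$ and $\beta_4^*\approx0.35978$.

\section{Conclusions and further questions}\label{sec:conclusion}
Convexity at finite length reduces the rate of convergence of $\alpha_k(n)$ to
a union bound over the ways of cutting one string. The smaller constant also
narrows the Monte Carlo confidence intervals of \cite{BS22}, in which $R(n)$ may
replace $Q(n)$. At $n=2^{15}$, the deterministic part of their width drops from
about $0.0264$ to less than $0.0187$.

The logarithm in $R(n)$ arises because all cuts are counted separately, although
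nearby cuts give strongly correlated costs. Can this correlation be used to
prove a rate $\bigO(1/\sqrt n)$? Also, $R(n)$ does not depend on $k$, because
McDiarmid's inequality ignores how rare matches are over a large alphabet. It
would be interesting to know how much is gained by combining
Lemma~\ref{lem:convex} with a concentration inequality sensitive to the
variance.

\begin{thebibliography}{AALM90}

\bibitem[AALM90]{AALM90}
A.~Apostolico, M.~J. Atallah, L.~L. Larmore, and S.~McFaddin.
Efficient parallel algorithms for string editing and related problems.
\emph{SIAM J. Comput.}, 19(5):968--988, 1990.

\bibitem[Ale94]{Ale94}
K.~S. Alexander.
The rate of convergence of the mean length of the longest common subsequence.
\emph{Ann. Appl. Probab.}, 4(4):1074--1082, 1994.

\bibitem[BS22]{BS22}
G.~Bilardi and M.~Schimd.
Computable bounds and Monte Carlo estimates of the expected edit distance.
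arXiv:2211.07644, 2022.

\bibitem[CS75]{CS75}
V.~Chv\'atal and D.~Sankoff.
Longest common subsequences of two random sequences.
\emph{J. Appl. Probab.}, 12:306--315, 1975.

\bibitem[GHI15]{GHI15}
R.~Gong, C.~Houdr\'e, and \"U.~I\c{s}lak.
A central limit theorem for the optimal alignments score in multiple random
words. arXiv:1512.05699, 2015.

\bibitem[Hir75]{Hir75}
D.~S. Hirschberg.
A linear space algorithm for computing maximal common subsequences.
\emph{Comm. ACM}, 18(6):341--343, 1975.

\bibitem[HM12]{HM12}
R.~Hauser and H.~Matzinger.
Distribution of aligned letter pairs in optimal alignments of random sequences.
arXiv:1211.5491, 2012.

\bibitem[HM16]{HM16}
C.~Houdr\'e and H.~Matzinger.
Closeness to the diagonal for longest common subsequences in random words.
\emph{Electron. Commun. Probab.}, 21, 2016. arXiv:0911.2031.

\bibitem[HMP14]{HMP14}
R.~Hauser, H.~Matzinger, and I.~Popescu.
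An upper bound on the convergence rate of a second functional in optimal
sequence alignment. arXiv:1409.7713, 2014.

\bibitem[LMT12]{LMT12}
J.~Lember, H.~Matzinger, and F.~Torres.
The rate of the convergence of the mean score in random sequence comparison.
\emph{Ann. Appl. Probab.}, 22(3):1046--1058, 2012.

\bibitem[McD89]{McD89}
C.~McDiarmid.
On the method of bounded differences.
In \emph{Surveys in Combinatorics}, pages 148--188. Cambridge University Press,
1989.

\bibitem[Rhe95]{Rhe95}
W.~T. Rhee.
On rates of convergence for common subsequences and first passage time.
\emph{Ann. Appl. Probab.}, 5(1):44--48, 1995.

\bibitem[WF74]{WF74}
R.~A. Wagner and M.~J. Fischer.
The string-to-string correction problem.
\emph{J. ACM}, 21(1):168--173, 1974.

\end{thebibliography}
\end{document}
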